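# Estimating frontier cost models when all variables carry small errors of unknown law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Envelopment estimators of a cost frontier, and the extremile frontiers that approach them, treat the data as exact. We let the input and all $q$ outputs carry a centred additive error, independent of the true values and bounded by $\sigma$, whose joint law is otherwise unknown. Near the point of interest the frontier is $\beta$-Hölder, and the density of the true values is $\alpha$-Hölder and jumps at the frontier, with $0<\alpha\le\beta-1$. Suppose that, in a quantitative sense, the marginal costs satisfy no polynomial equation of degree at most $\lceil\alpha\rceil$, as when the Hessian of the frontier is nonsingular somewhere. We prove that the pointwise minimax error is then of exact order
$$n^{-\beta/(\beta+q)}+(\sigma/n)^{\beta/(2\beta+q)}+\sigma^{\alpha+1}.$$
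Without this condition the last term becomes $\sigma^{\min(\alpha+1,2)}$. Curvature therefore allows a single cross section to be corrected for errors in all variables, to the full order that smoothness permits.

*Key words*: cost function, errors in variables, extremile, minimax rate, stochastic frontier.

## 1 Introduction

A firm turns an input $x$ into $q\ge1$ outputs $y$. The feasible pairs form the production set
$$\Psi=\{(x,y):x\ge\varphi(y)\},$$
and efficiency is measured from the cost frontier $\varphi$. Several inputs are covered by solving for one of them and listing the others in $y$, since nothing below requires $\varphi$ to be monotone.

Deterministic frontier models place every observation in $\Psi$. They lead to the DEA and FDH estimators (Farrell 1957, Deprins *et al.* 1984), and to the partial frontiers of Cazals *et al.* (2002) and Aragon *et al.* (2005). Daouia and Gijbels (2011) added the extremile frontiers, one of their motives being a lower sensitivity to mismeasured extreme costs. They reach $\varphi$ by letting the extremile merge with the FDH estimator. However, if recorded costs are off by $\pm\sigma$ with equal probabilities, the FDH estimator converges to $\varphi-\sigma$, and so does any estimator that merges with it.

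Stochastic frontier models allow for errors but restrict their law. It is known in Goldenshluger and Tsybakov (2004), normal in Kneip *et al.* (2015), and symmetric in Florens *et al.* (2020). In each case one variable is affected. Errors in all coordinates have been studied in support estimation, by Brunel *et al.* (2021) for normal errors and by Capitao-Miniconi *et al.* (2023) for unknown errors with independent blocks of coordinates. There the error law is fixed and the rates are logarithmic.

The closest work is that of Hall and Simar (2002), who proposed to regard the error law as unknown but its scale $\sigma$ as small. In univariate and bivariate problems they locate the steepest part of the observed density. This reduces the bias to $O(\sigma^2)$, and refinements give $O(\sigma^3)$ or less. Simar (2007) carried the idea over to DEA and FDH. To our knowledge, the best possible accuracy with errors in all variables has not been determined.

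In this paper we determine it, up to constants, for all $n$ and all $\sigma\le1$, under the local jump and smoothness conditions of Definition 1. The errors are centred, bounded and independent of the true values. They may be skewed, discrete and dependent across variables. The answer (Theorem 1) depends on whether the marginal costs $\nabla\varphi$ obey an algebraic equation of low degree.

An extremile is the mean of a random frontier. Errors $V=(V_x,V_y)$ create another random frontier, $\varphi(y-V_y)+V_x$, and we start from its mean. In general this leaves a bias of order $\sigma^2$. The higher moments of this random frontier reveal those of $V_x-\nabla\varphi(y)\cdot V_y$. Comparing places with different slopes then gives the joint moments of $V$, which is what is needed to remove the bias.

Two ingredients have precedents in regression. Nonlinearity can identify a model with errors in variables where linearity may not (Reiersøl 1950, Schennach and Hu 2013). Small errors can be handled by expanding in their moments (Chesher 1991, Evdokimov and Zeleneev 2023).

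Section 2 presents the model and the limits on what can be learned. Section 3 constructs an estimator that attains these limits. Section 4 treats normal errors and constant returns to scale, and Section 5 contains closing remarks.

## 2 The cost frontier under errors in all variables

Write $z=(x,y)$ and $d=q+1$, and let $|\cdot|$ be the maximum norm. We choose origins and units so that the point of interest is $y=0$ and the assumptions hold on $B=[-1,1]^d$. The Hölder norm $\|\cdot\|_a$ controls the derivatives of order less than $a$, together with the Hölder constants, of exponent $a-\lceil a\rceil+1$, of the highest ones.

Fix $\alpha>0$ and $\beta\ge\alpha+1$, and put $r=\lceil\alpha\rceil$. Fix also $L\ge L_0(\alpha,\beta,q)$, where $L_0$ is large enough to accommodate the examples below. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\alpha,\beta,q,L$.

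**Definition 1.** *A model is a pair of independent random vectors $Z^*$ and $V$ in $\mathbb R^d$. The data are $n$ independent copies of $Z=(X,Y)=Z^*+V$. For $0\le\sigma\le1$, the class $\mathcal M(\sigma)$ consists of the models such that*

*(A1) on $B$, the vector $Z^*$ has density $g(z)\mathbb 1\{x\ge\varphi(y)\}$, where $\|\varphi\|_\beta\le L$ and $|\varphi|\le1/2$ on $[-1,1]^q$, and $\|g\|_\alpha\le L$ and $g\ge1/L$ on $B$;*

*(A2) $\mathbb EV=0$ and $|V|\le\sigma$.*

*The subclass $\mathcal M^*(\sigma)$ consists of the models for which, in addition,*

*(A3) $\sup_{|y|\le1/2}|p(\nabla\varphi(y))|\ge\|p\|/L$ for every polynomial $p$ on $\mathbb R^q$ of degree at most $r$, where $\|p\|$ is the largest absolute coefficient of $p$.*

Nothing is assumed about $Z^*$ outside $B$. If $\varphi$ is twice continuously differentiable with a nonsingular Hessian somewhere in $(-1/2,1/2)^q$, its gradients fill an open set, so (A3) holds for large $L$.

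On $\{|z|\le1-\sigma\}$ the law $F$ of $Z$ has density
$$f(z)=\mathbb E\big[g(z-V)\,\mathbb 1\{x\ge\varphi(y-V_y)+V_x\}\big].\tag{1}$$

The minimax error $R_n(\mathcal M)$ of a class $\mathcal M$ is the infimum of the $\varepsilon$ for which some estimator $T$ satisfies $\mathbb P(|T-\varphi(0)|>\varepsilon)\le1/4$ throughout $\mathcal M$. Call two models *indistinguishable* if the laws of their samples are at total variation distance less than $1/2$. By Le Cam's two-point argument (Tsybakov 2009, Chapter 2), such a pair in $\mathcal M$ forces $R_n(\mathcal M)$ to be at least half the difference of their frontiers at $0$.

In the examples, $Y^*$ is uniform on $[-1,1]^q$, the inefficiency $U$ is an independent standard exponential variable, and $\varphi_0(y)=\sum_je^{y_j}/(12q)$. This frontier satisfies (A3). The vector $(\varphi(Y^*)+U,Y^*)$ has frontier $\varphi$ and $g(z)=2^{-q}e^{\varphi(y)-x}$.

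**Proposition 1.** *Two models in $\mathcal M^*(\sigma)$ have the same law $F$ and frontiers that differ by $\sigma^{\alpha+1}/4$.*

*Proof.* Let $\sigma>0$ and $\varepsilon=\sigma^\alpha/2$. Let $k$ be a smooth density on $\mathbb R$, supported in $[0,1]$, with mean $1/2$. Let $\xi$ be an independent variable that is zero with probability $1-\varepsilon$ and otherwise has density $k(\cdot/\sigma)/\sigma$. Put $Z=(\varphi_0(Y^*)+U+\xi,Y^*)$.

This is a model with frontier $\varphi_0+\mathbb E\xi$ and error $(\xi-\mathbb E\xi,0)$, where $\mathbb E\xi=\sigma^{\alpha+1}/4$. It is also an error-free model with frontier $\varphi_0$. Indeed, $U+\xi$ has density
$$e^{-u}\Big\{1-\varepsilon+\varepsilon\int_{-\infty}^{u/\sigma}e^{\sigma v}k(v)\,dv\Big\},\qquad u\ge0.$$
On all of $\mathbb R$, the factor in braces is at least $1/2$ and has $\alpha$-Hölder norm at most $1+C\varepsilon\sigma^{-\alpha}\le C$. $\square$

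When $\alpha>1$, a single flat direction creates a larger ambiguity.

**Proposition 2.** *Let $\varphi(y)=ay_1+\tilde\varphi(y_2,\dots,y_q)$, with $|\varphi|\le1/4$ and $\|\varphi\|_\beta\le1$. Two models in $\mathcal M(\sigma)$ have the same law $F$ and frontiers $\varphi+\theta_0$ and $\varphi+\theta_1$, where the constants $\theta_0,\theta_1$ satisfy $\theta_1-\theta_0\ge c\sigma^2$.*

*Proof.* Take $y_2,\dots,y_q$ uniform on $[-1,1]$, error-free and independent of the rest. We work with $u=x-\varphi(y)$ and $y_1$. Translations in these two coordinates are translations of $z$.

Put $\tau=\sigma/2$ and $\lambda=1/6$. Let $S$ and $T$ shift a function to the right by $\tau$, in $u$ and in $y_1$ respectively. The operators
$$A_0=\frac{I+\lambda ST}{1+\lambda},\qquad A_1=\frac{I+\lambda e^\tau S}{1+\lambda e^\tau}$$
are convolutions with two-point laws. Let $f_0=\frac12e^{-u-|y_1+3|}\mathbb 1\{u\ge0\}$ and
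$$f_1=A_1^{-1}A_0f_0=\frac{1+\lambda e^\tau}{1+\lambda}\Big\{f_0+\lambda S\sum_{j\ge0}(-\lambda e^\tau S)^j(T-e^\tau I)f_0\Big\}.$$
Both $Sf_0$ and $Tf_0$ lie between $0$ and $e^\tau f_0$. The term of index $j$ is therefore bounded by $(\lambda e^{2\tau})^{j+1}f_0$, and $\lambda e^{2\tau}<1/2$. Hence $f_1$ is a probability density. It is a constant multiple of $f_0$ for $y_1\ge-2$, where $Tf_0=e^\tau f_0$.

Now centre each two-point law and add its mean to the corresponding true values. As $|a|\le1/4$, the errors are bounded by $\sigma$. We obtain two models in $\mathcal M(\sigma)$ with the same observed density $A_0f_0=A_1f_1$, and with
$$\theta_0=\frac{\tau\lambda}{1+\lambda},\qquad\theta_1=\frac{\tau\lambda e^\tau}{1+\lambda e^\tau}.\qquad\square$$

The remaining obstacle is sampling error.

**Proposition 3.** *We have $R_n(\mathcal M^*(\sigma))\ge c\{n^{-\beta/(\beta+q)}+(\sigma/n)^{\beta/(2\beta+q)}\}$. The same bound holds if (A2) is replaced by the knowledge that $V\sim\mathcal N(0,\sigma^2I)$.*

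*Proof.* Independent errors added to $Y$ cannot increase total variation, so we may take $V_y=0$. Let $V_x$ have density $k_\sigma=k(\cdot/\sigma)/\sigma$, with $k$ triangular on $[-1,1]$ or standard normal.

The density $p$ of $U+V_x$ satisfies $p'=k_\sigma-p$ and $p(u)\ge e^{-1}\int_{u-\sigma}^uk_\sigma$. Its Fisher information is thus at most $\int k_\sigma^2/p\le C/\sigma$. The squared Hellinger distance between $p$ and its shift by $\theta>0$ is then at most $C\theta^2/\sigma$. It is also at most $\theta$, because this holds for $U$ alone. The latter bound covers $\sigma=0$.

Define $b$ by letting $b^\beta$ be the larger of the two terms in the statement. Compare $\varphi_0$ with $\varphi_0+c_1b^\beta\chi(\cdot/b)$, where $0\le\chi\le1$ is smooth, supported in $[-1/4,1/4]^q$, and $\chi(0)=1$. Both frontiers satisfy (A3), since they agree for $|y|>1/4$. The squared Hellinger distance for one observation is at most
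$$Cb^q\min(c_1b^\beta,\,c_1^2b^{2\beta}/\sigma)\le Cc_1/n.$$
For small $c_1$ the two models are indistinguishable. $\square$

## 3 Nonparametric estimation

Let $K$ be a large constant, and put
$$\delta=\delta_n(\sigma)=n^{-\beta/(\beta+q)}+(\sigma/n)^{\beta/(2\beta+q)}+\sigma^{\alpha+1},$$
$$b=K\delta^{1/\beta},\qquad h=K^{\beta+1}(\sigma+\delta).$$
After $K$ we choose a small constant $\delta_0$. If $\delta>\delta_0$ we estimate $\varphi(0)$ by $0$. Otherwise $\sigma$, $b$ and $h$ are as small as we wish, and
$$\max\Big(\frac\sigma b,\frac\sigma h,\frac{b^\beta}h\Big)\le\frac1K,\qquad\frac h{nb^q}\le2K^{\beta+1}\delta^2,\qquad h^{\alpha+1}\le C_K\delta.\tag{2}$$

Fix a grid $\bar y_1=0,\bar y_2,\dots,\bar y_J$ in $[-1/2,1/2]^q$. The gradients $\nabla\varphi$ are uniformly Hölder, so we can choose the grid, depending only on $\alpha,\beta,q,L$, such that (A3) implies
$$\max_i|p(\nabla\varphi(\bar y_i))|\ge\|p\|/(2L)\qquad\text{whenever }\deg p\le r.\tag{3}$$
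Let $W_i=\{y:|y-\bar y_i|\le b\}$. The estimator is built in three steps.

*Envelopment.* Among the polynomials of degree less than $\beta$ that lie below all observations with $Y\in W_i$ and $X\ge-3/4$, let $\tilde P_i$ have the largest integral over $W_i$. We take the solution of least norm, or zero if there is none. This is the local envelope studied by Jirak *et al.* (2014).

*Distance.* For a signed measure $\nu$ put
$$\|\nu\|_{(i)}=\sup_\chi\ b^{-q}\Big|\int\chi\Big(\frac{x-\tilde P_i(y)}h,\frac{y-\bar y_i}b\Big)\,d\nu(z)\Big|.$$
Here $\chi$ ranges over the smooth functions supported in $[-5,5]\times[-1,1]^q$ whose derivatives of orders $0,\dots,d$ are bounded by $1$.

*Fit.* Fix a sequence of models that is dense in $\mathcal M(\sigma)$ for the uniform distance between frontiers plus the $L^1$ distance between the densities (1) on $\{|z|\le7/8\}$. Let $F_n$ be the empirical law. Take the first model in the sequence whose frontier $\varphi'$ and observed law $F'$ satisfy
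$$\sup_{W_i}|\varphi'-\tilde P_i|\le h/8,\qquad\|F_n-F'\|_{(i)}\le K^{\beta+1}\delta\qquad(i=1,\dots,J).\tag{4}$$
Set $\hat\varphi(0)=\varphi'(0)$, or $0$ if no model qualifies.

The main step is the following deterministic statement.

**Proposition 4.** *Let $K$ be large enough and $\delta\le\delta_0$. Suppose that two models in $\mathcal M(\sigma)$, indexed by $a=1,2$, satisfy for every $i$*
$$\sup_{W_i}|\varphi_a-\tilde P_i|\le h/8,\qquad\|F_1-F_2\|_{(i)}\le2K^{\beta+1}\delta.$$
*Then $|\varphi_1(0)-\varphi_2(0)|\le C(\delta+\sigma^2)$. If the first model satisfies (A3), then $|\varphi_1(0)-\varphi_2(0)|\le C\delta$.*

*Proof.* Constants may depend on $K$, except in terms written $O(1/K)$. Let $m_k$ be the largest absolute difference between corresponding joint moments of order $k$ of $V_1$ and $V_2$. Then $m_1=0$, and
$$M:=\sum_{k=2}^rm_k\le C\sigma^2.$$
Write $A_au(z)=\mathbb Eu(z-V_a)$ and $A_a^*u(z)=\mathbb Eu(z+V_a)$. Taylor's formula gives, on $\{|z|\le7/8\}$,
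$$|(A_1-A_2)g_2|\le C(M+\sigma^\alpha).\tag{5}$$

Fix $i$. Let $P_a$ be the Taylor polynomial of $\varphi_a$ at $\bar y_i$, of degree $\lceil\beta\rceil-1$, and put $P=P_1$. Use the coordinates
$$t=\frac{x-P(y)}h,\qquad s=\frac{y-\bar y_i}b.$$
Write $\langle\psi,u\rangle=b^{-q}\int\psi u\,dz$ and $\mathbb 1_P=\mathbb 1\{x\ge P(y)\}$.

Call $\psi$ *admissible* if it is a smooth function of $(t,s)$, supported in $\{|t|\le4,\ |s|\le1\}$, whose derivatives of orders $0,\dots,d$ are bounded by a constant. The polynomial $(P-\tilde P_i)/h$ is bounded by $1$ on $W_i$, so its derivatives in $s$ are bounded. The hypothesis therefore gives
$$|\langle\psi,f_1-f_2\rangle|\le C\delta\qquad\text{for admissible }\psi.\tag{6}$$

Two further facts follow from (2) for $|v|\le\sigma$. First, translating $z$ by $v$ moves $(t,s)$ by $O(1/K)$, and this displacement has bounded derivatives. Translation thus preserves admissibility, provided the support has a margin. Second, over $W_i$ the shifted frontiers $\varphi_a(y-v_y)+v_x$ and $P_a(y-v_y)+v_x$ lie in the strip $|t|<1$.

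*Step 1: eliminating the unknown density.* Put $u=g_1-g_2$. We claim that, for admissible $\psi$ supported in $\{|t|\le2,\ |s|\le1/2\}$,
$$|\langle\psi,A_1(u\mathbb 1_P)\rangle|\le C(\delta+hM).\tag{7}$$

First let $\omega$ be admissible and supported in $\{2\le t\le3,\ |s|\le3/4\}$. We have
$$u=\sum_{j=0}^{r-1}(I-A_1)^jA_1u+(I-A_1)^ru.$$
The last term is an average of $r$-fold differences of $u$ with steps at most $\sigma$, so it is $O(\sigma^\alpha)$. The function $\omega'=\sum_{j<r}(I-A_1^*)^j\omega$ is admissible and supported in $\{t\ge1\}$. On its support $f_a=A_ag_a$, and so
$$A_1u=f_1-f_2-(A_1-A_2)g_2.$$
By (5), (6) and $h\sigma^\alpha\le C\delta$,
$$|\langle\omega,u\rangle|\le|\langle\omega',A_1u\rangle|+Ch\sigma^\alpha\le C(\delta+hM).\tag{8}$$

Now the pairing in (7) equals $\langle\chi\mathbb 1_P,u\rangle$, where $\chi=A_1^*\psi$ is admissible and supported in $\{|s|\le3/4\}$. Fix smooth functions $\kappa_0,\dots,\kappa_{r-1}$ supported in $[2,3]$, with $\int\kappa_j(t)t^l\,dt=\mathbb 1\{j=l\}$ for $0\le l<r$. Take
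$$\omega(t,s)=\sum_{j<r}\kappa_j(t)\int_0^\infty\chi(\tau,s)\tau^j\,d\tau.$$
For each $s$, the function $\chi\mathbb 1_P-\omega$ is orthogonal to the polynomials in $t$ of degree less than $r$, and $u$ is within $Ch^\alpha$ of such a polynomial. Hence $|\langle\chi\mathbb 1_P-\omega,u\rangle|\le Ch^{\alpha+1}\le C\delta$. Together with (8), this proves (7).

Replacing $\varphi_a$ by $P_a$ in (6) costs $O(b^\beta)=O(\delta)$. Writing $g=g_2$, we conclude that for the same functions $\psi$,
$$|\langle\psi,A_1(g\mathbb 1_{P_1})-A_2(g\mathbb 1_{P_2})\rangle|\le C(\delta+hM).\tag{9}$$

*Step 2: moments of the random frontier.* Let $1\le k\le r$. In (9) take $\psi=w(s)t^{k-1}\vartheta(t)$. Here $\vartheta$ is a fixed smooth cutoff, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, and $w$ is smooth, has bounded derivatives and is supported in $\{|s|\le1/2\}$. Define
$$\Phi_a(v,y)=\int_{P(y)}^{P_a(y-v_y)+v_x}(x-P(y))^{k-1}g(x-v_x,y-v_y)\,dx.$$
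With $y=\bar y_i+bs$, we have
$$\langle\psi,\mathbb 1_PA_ag-A_a(g\mathbb 1_{P_a})\rangle=h^{1-k}\int w(s)\,\mathbb E\Phi_a(V_a,y)\,ds.$$
So (5) and (9) yield
$$\Big|\int w(s)\{\mathbb E\Phi_1(V_1,y)-\mathbb E\Phi_2(V_2,y)\}\,ds\Big|\le Ch^{k-1}(\delta+hM).\tag{10}$$

We split the difference in braces by inserting $\mathbb E\Phi_1(V_2,y)$. The interval of integration in $\Phi_1$ has length $O(\sigma)$. Replacing $g$ by its Taylor polynomial at $(P(y),y)$ therefore changes $\Phi_1$ by $O(\sigma^{k+\alpha})$. What remains is a polynomial in $v$, of bounded degree and with bounded coefficients, whose part of lowest degree is
$$k^{-1}g(P(y),y)\,(v_x-\nabla P(y)\cdot v_y)^k.$$
Put
$$\pi_k(\xi)=\mathbb E(V_{1x}-\xi\cdot V_{1y})^k-\mathbb E(V_{2x}-\xi\cdot V_{2y})^k.$$
This polynomial has degree at most $k$, and $m_k\le\|\pi_k\|\le Cm_k$ by the multinomial formula. We obtain
$$\mathbb E\Phi_1(V_1,y)-\mathbb E\Phi_1(V_2,y)=\frac{g(P(y),y)}k\,\pi_k(\nabla P(y))+O\Big(\sum_{l=k+1}^rm_l+\sigma^{r+1}+\sigma^{k+\alpha}\Big).\tag{11}$$

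Next let $\Delta=P_1-P_2$ and $D=\sup_{W_i}|\Delta|$. The difference $\Phi_1-\Phi_2$ is an integral over an interval of signed length $\Delta(y-v_y)$ inside the strip $|t|<1$. Thus, for $|s|\le1/2$,
$$|\mathbb E(\Phi_1-\Phi_2)(V_2,y)|\le Lh^{k-1}D.\tag{12}$$
Since $\Delta$ is a polynomial, $\Delta(y-v_y)=\Delta(y)+O(1/K)D$. For $k=1$ this gives the more precise relation
$$\mathbb E(\Phi_1-\Phi_2)(V_2,y)=G(y)\Delta(y)+O(1/K)D,\qquad1/L\le G(y)\le L.\tag{13}$$

*Step 3: the first moment locates the frontier.* Fix a smooth probability density $w_0$ supported in $\{|s|\le1/2\}$. If $D>0$, take $k=1$ and $w=w_0\Delta/D$. By equivalence of norms on polynomials, $\int w_0G\Delta^2\,ds\ge cD^2$, with $c$ independent of $K$. For large $K$ this dominates the contribution of the remainder in (13). Since $\pi_1=0$ and $\sigma^{r+1}\le\sigma^{\alpha+1}\le\delta$, (10) and (11) give
$$D\le C(\delta+M).\tag{14}$$
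For $i=1$ we have $\Delta(0)=\varphi_1(0)-\varphi_2(0)$, and the first assertion follows.

*Step 4: the higher moments determine those of the errors.* Let $2\le k\le r$ and $w=w_0$. On $W_i$ we have $\nabla P(y)=\nabla\varphi_1(\bar y_i)+O(b)$. Combining (10), (11), (12) and (14), and using $\sigma^{k+\alpha}\le h\delta$, we get
$$|\pi_k(\nabla\varphi_1(\bar y_i))|\le C\Big\{bm_k+h(\delta+M)+\sigma^{r+1}+\sum_{l=k+1}^rm_l\Big\}.$$
This holds for every $i$, with the same polynomial $\pi_k$. Under (A3), the maximum over $i$ of the left side is at least $m_k/(2L)$, by (3). For small $\delta_0$ the term $bm_k$ can be absorbed. Induction downwards from $k=r$ then gives
$$M\le C\{h(\delta+M)+\sigma^{r+1}\}.$$
Absorbing $hM$ as well, we find $M\le C(h\delta+\sigma^{r+1})\le C\delta$. The second assertion now follows from (14). $\square$

**Theorem 1.** *Let $q\ge1$, $0<\alpha\le\beta-1$ and $L\ge L_0$. For all $n\ge1$ and $0\le\sigma\le1$,*
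$$c\,\delta_n(\sigma)\le R_n(\mathcal M^*(\sigma))\le C\,\delta_n(\sigma),$$
$$c\,\{\delta_n(\sigma)+\sigma^2\}\le R_n(\mathcal M(\sigma))\le C\,\{\delta_n(\sigma)+\sigma^2\}.$$
*The single estimator $\hat\varphi(0)$ attains both upper bounds, with probability at least $7/8$.*

*Proof.* The lower bounds follow from Propositions 1 to 3. The upper bounds are trivial if $\delta>\delta_0$, so let $\delta\le\delta_0$. Until Proposition 4 is invoked, constants do not depend on $K$. Fix $i$, and let $P$ be the Taylor polynomial of the true frontier at $\bar y_i$.

We first control the envelope. Divide $W_i$ into a fixed number of congruent cubes, so small that on each of them any polynomial of degree less than $\beta$ oscillates by at most a quarter of its mean absolute value over $W_i$. By (1), on $\{|z|\le7/8\}$ we have $f=0$ below $\varphi-C_0\sigma$ and $f\ge1/L$ above $\varphi+C_0\sigma$, for a constant $C_0$. Since $n\delta b^q\ge K^q$, with probability at least $1-Ce^{-cK^q}$ every small cube contains an observation with
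$$-3/4\le X\le\varphi(Y)+C_0\sigma+\delta.$$

Work on this event, and put $\eta=C(\sigma+b^\beta+\delta)$ with $C$ large. The polynomial $P-\eta$ is feasible. Let $Q$ be feasible with at least the same integral, and let $\mu$ be the mean of $|Q-P|$ over $W_i$. Then $Q-P\le\eta+\mu/4$ on $W_i$, while the mean of $Q-P$ is at least $-\eta$. Hence $\mu\le2(\eta+\mu/4)+\eta$, that is, $\mu\le6\eta$. So the maximum defining $\tilde P_i$ is attained, and by equivalence of norms
$$\sup_{W_i}|\tilde P_i-\varphi|\le C\eta\le Ch/K\le h/16.$$

We next control the empirical law. On the same event, every test function in $\|\cdot\|_{(i)}$ is a function of $t=(x-P(y))/h$ and $s=(y-\bar y_i)/b$. It is supported in $[-6,6]\times[-1,1]^q$ and has bounded derivatives up to order $d$. Let $e_j$, $j\in\mathbb Z^d$, be the Fourier exponentials of this box, extended by zero. They are not random. By Parseval's identity and the Cauchy–Schwarz inequality,
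$$\|F_n-F\|_{(i)}^2\le Cb^{-2q}\sum_j(1+|j|)^{-2d}\Big|\int e_j\,d(F_n-F)\Big|^2.$$
The box has probability at most $Chb^q$. By (2), the right side therefore has expectation at most $Ch/(nb^q)\le CK^{\beta+1}\delta^2$. It exceeds $(K^{\beta+1}\delta/2)^2$ with probability at most $CK^{-\beta-1}$.

For large $K$, with probability at least $7/8$, the true model thus satisfies (4) for all $i$ with both right sides halved. Some member of the dense sequence then satisfies (4). Apply Proposition 4, with the true model as the first and the selected model as the second. $\square$

The error-free rate survives exactly when $\sigma=O(n^{-\beta/(\beta+q)})$. When $n^{-\beta/(\beta+q)}\ll\sigma\ll1$, the estimation error is $o(\sigma)$, so the frontier is located well inside the band blurred by the errors. Propositions 1 and 3 use errors in the input alone. Under (A3), errors in all the other variables therefore cost only a constant factor.

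Letting $n\to\infty$ gives the exact order of the failure of identification. The largest gap between frontiers with the same law $F$ is of order $\sigma^{\alpha+1}$ in $\mathcal M^*(\sigma)$, and of order $\sigma^{\min(\alpha+1,2)}$ in $\mathcal M(\sigma)$.

The bound $\sigma$ need not be known. We use the selection principle of Lepski (1990).

**Theorem 2.** *Under the conditions of Theorem 1, let $n\ge16$ and $\bar n=n/\log\log n$. There is an estimator, depending only on $\alpha,\beta,q,L$ and the data, with the following property. For every $\sigma\in[0,1]$ and every model in $\mathcal M^*(\sigma)$, its error is at most $C\delta_{\bar n}(\sigma)$ with probability at least $3/4$.*

*Proof.* We may assume that $n$ is large. Let $\sigma_j=2^{-j}$ for $0\le j\le j_0=\lceil\log_2n\rceil$. Form $m=\lceil8\log(4j_0+4)\rceil$ disjoint blocks of $n'=\lfloor n/m\rfloor$ observations. Let $T_j$ be a median of the block estimators of Theorem 1 computed with the bound $\sigma_j$.

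If $\sigma_j\ge\sigma$, Hoeffding's inequality shows that the interval $I_j=T_j\pm C\delta_{n'}(\sigma_j)$ misses $\varphi(0)$ with probability at most $e^{-m/8}$. So all these intervals cover $\varphi(0)$ with probability at least $3/4$.

Take the midpoint of the last nonempty intersection $I_0\cap\dots\cap I_j$. On the covering event it lies in $I_{j^*}$, where $j^*$ is the last index with $\sigma_j\ge\sigma$. Finally $\sigma_{j^*}\le\max(2\sigma,1/n)$, so $\delta_{n'}(\sigma_{j^*})\le C\delta_{\bar n}(\sigma)$. $\square$

## 4 Two illustrations

We now examine two specifications that are common in applied work: normal errors and constant returns to scale. Both rely on the following elementary facts, in which $\|\nu\|$ is the total variation norm of a signed measure.

**Lemma 1.** *Let $N\ge2$ be an integer.*

*(i) There is a function $\Lambda(u,v)$, zero for $|u|\ge1$, such that $\int_0^\infty\Lambda(u,v)p(u)\,du=p(v)$ for all polynomials $p$ of degree at most $N$. Its derivatives of orders $0,\dots,r+2$ are bounded by $N^C$ for $|v|\le N^{-2}$.*

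*(ii) If a signed measure $\rho$ on $[-\varsigma/2,\varsigma/2]$ annihilates these polynomials, then $\|\rho*\mathcal N(0,\varsigma^2)\|\le2^{-N}\|\rho\|$.*

*(iii) Let $\nu$ be a signed measure on $\mathbb R^d$ with mass one and mean zero. Suppose that it is nonnegative on $\{|v|\le\tau\}$ and that $\int_{|v|>\tau}|v|\,d|\nu|\le\eta\tau$, with $0<\eta\le1/8$. Then some centred probability law $\nu'$ on $\{|v|\le\tau\}$ has $\|\nu-\nu'\|\le4\eta$.*

*Proof.* (i) Let $p_0,\dots,p_N$ be the orthonormal polynomials for the weight $(1-u)^{r+3}$ on $[0,1]$. For $u\ge0$ put
$$\Lambda(u,v)=(1-u)_+^{r+3}\sum_lp_l(u)p_l(v).$$
Markov's inequality states that $\sup|p'|\le2N^2\sup|p|$ on $[0,1]$ if $\deg p\le N$. So $|p_l|$ is at least half its maximum on an interval of length $1/(4N^2)$, which gives $\sup|p_l|\le N^C$. Markov's inequality and Taylor's formula at $0$ then bound $p_l$ and its derivatives on $[-N^{-2},1]$. Extend $\Lambda$ to $u<0$ by its Taylor polynomial in $u$ of degree $r+2$, multiplied by a fixed cutoff.

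(ii) The $j$th derivative of the normal density has $L^1$ norm at most $\varsigma^{-j}\sqrt{j!}$. Apply Taylor's formula with remainder of order $j=N+1$.

(iii) The restriction of $\nu$ to $\{|v|\le\tau\}$ has a first moment $e$ with $|e|\le\eta\tau$. Add an atom of mass $\eta$ at $-e/\eta$, and normalise. $\square$

The first illustration shows that exponential tails cost at most logarithmic factors, and that knowing the errors to be normal gains at most logarithmic factors.

**Proposition 5.** *Let $n\ge3$ and $0<\sigma\le1$, and assume (A1) and (A3).*

*(i) If (A2) is relaxed to $\mathbb EV=0$ and $\mathbb Ee^{|V|/\sigma}\le L$, the minimax error is at most $C\delta_n(\sigma)(\log n)^{\alpha+1}$.*

*(ii) If $V$ is known to be $\mathcal N(0,\sigma^2I)$, the minimax error is still at least $c\,\delta_n(\sigma)(\log n)^{-C}$.*

*Proof.* (i) Apply Lemma 1(iii) with $\eta=1/(32n)$ and $\tau=C\sigma\log n$. Replacing the error law by $\nu'$ changes probabilities for the sample by at most $1/8$. Now use Theorem 1 with the bound $\tau$, or the estimator $0$ if $\tau>1$.

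(ii) By Proposition 3, only the term $\sigma^{\alpha+1}$ remains, and we may again ignore $V_y$. Take $N=\lceil C_1\log n\rceil$, $H=\sigma/4$ and $\theta=\sigma^{\alpha+1}N^{-C_2}$, with $C_1$ and $C_2$ large. Let $u=x-\varphi_0(y)$ be independent of $Y^*$, with density either $e^{-u}\mathbb 1\{u\ge0\}$ or
$$\Big\{e^{-u}+\frac1H\int_0^\theta\Lambda\Big(\frac{u-\theta}H,\frac{v-\theta}H\Big)e^{-v}\,dv\Big\}\mathbb 1\{u\ge\theta\}.$$
The added term vanishes for $|u-\theta|\ge H$, and its $\alpha$-Hölder norm is at most $N^C\theta H^{-1-\alpha}$, which is small. By Lemma 1(i), the difference of the two functions annihilates polynomials of degree at most $N$. In particular both are probability densities, and both models satisfy (A1) and (A3). Their frontiers are $\varphi_0$ and $\varphi_0+\theta$. By Lemma 1(ii) they are indistinguishable. $\square$

The second illustration shows that the algebraic form of (A3) is not an artefact of the proof. Even a curved frontier can hide the errors.

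**Proposition 6.** *Let $\alpha>1$, $n\ge3$ and $0<\sigma\le1$. Let $\varphi$ be infinitely differentiable on $[-2,2]^q$, with $|\varphi|\le1/4$. Suppose that $p(\nabla\varphi)\equiv0$ there, for a polynomial $p$ of degree at most two with $\nabla p(\nabla\varphi(0))\ne0$. For large $L$, the class $\mathcal M(\sigma)$ contains two indistinguishable models with frontiers $\varphi$ and $\varphi+\theta$, where*
$$\|\theta\|_\beta\le\sigma^2,\qquad|\theta(0)|\ge c\,\sigma^{\max(2,\,1+\alpha/2)}(\log n)^{-C}.$$
*Here $L$, $c$ and $C$ may depend on $\varphi$ and $p$.*

*Proof.* With $C_1$ and $C_2$ large, put
$$N=\lceil C_1\log n\rceil,\qquad\varsigma=\sigma/N,\qquad H=\varsigma/4,\qquad\varepsilon=\sigma^{\max(2,\,1+\alpha/2)}N^{-C_2}.$$
Let $\hat p$ be the quadratic form on $\mathbb R^d$ with $\hat p(1,-\xi)=p(\xi)$, and let $\mathcal D=\hat p(\partial_x,\partial_y)$. Write $u=x-\varphi(y)$ and $E(u)=e^{-u}\mathbb 1\{u\ge0\}$. Let $f_0=w(y)E(u)$, where $w$ is the density on $(-2,2)^q$ proportional to
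$$\exp\Big\{\lambda\cdot y-\sum_j\frac4{4-y_j^2}\Big\}.$$

In the distribution $\mathcal Df_0$, the coefficient of $E''$ is $w\,p(\nabla\varphi)=0$. Hence
$$\mathcal Df_0=w(\gamma_1E'+\gamma_0E),\qquad\gamma_1=\mathcal Du-\nabla p(\nabla\varphi)\cdot\nabla\log w,\qquad\gamma_0=\mathcal Dw/w.$$
Choose $\lambda$ so that $\gamma_1(0)=1$. With $\mathrm{Dir}_0$ the unit mass at $u=0$ and $a=1+\varepsilon(\gamma_0-\gamma_1)$, we get
$$(I+\varepsilon\mathcal D)f_0=w\,(aE+\varepsilon\gamma_1\mathrm{Dir}_0).\tag{15}$$
The part of (15) with $|y|>2-1/N$ has total variation $O(e^{-N/2})$. On the rest, $|\gamma_0|+|\gamma_1|\le CN^4$.

For $|y|\le2-1/N$ define $\theta(y)=-\log(1+\varepsilon\gamma_1/a)$ and
$$f_1=wa\,\{e^{-u}+\zeta\}\mathbb 1\{u\ge\theta\},$$
$$\zeta=\frac1H\int_0^\theta\Big\{\Lambda\Big(\frac{u-\theta}H,\frac{v-\theta}H\Big)-\Lambda\Big(\frac{u-\theta}H,\frac{-\theta}H\Big)\Big\}e^{-v}\,dv.$$
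Set $f_1=0$ for other $y$. The fundamental theorem of calculus gives
$$\zeta=\frac{\theta^2}{H^2}\int_0^1\!\!\int_0^1\tau\,\partial_v\Lambda\Big(\frac{u-\theta}H,\frac{\theta(\tau\tau'-1)}H\Big)e^{-\theta\tau}\,d\tau'\,d\tau.$$
So $\zeta$ is uniformly small and vanishes for $|u-\theta|\ge H$, and therefore $f_1\ge0$. On $B$, the function $\theta$ and its derivatives are $O(\varepsilon)$, and $\|\zeta\|_\alpha\le N^C\varepsilon^2H^{-2-\alpha}$ is small. Also $|\theta(0)|\ge c\varepsilon$.

For each $|y|\le2-1/N$, integrate a polynomial $\pi(u)$ of degree at most $N$ against the difference between (15) and $f_1$. By Lemma 1(i) the result is
$$w\,\pi(0)\{\varepsilon\gamma_1+a(1-e^{-\theta})\}=0.$$
Thus $f_1$ has mass $1+O(e^{-N/2})$. If $\phi$ is the density of $\mathcal N(0,\varsigma^2I)$, Lemma 1(ii), applied in the variable $x$, gives
$$\|f_0*(\phi+\varepsilon\mathcal D\phi)-f_1*\phi\|\le Ce^{-N/2}.$$

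Both $\phi$ and $\phi+\varepsilon\mathcal D\phi$ have mass one and mean zero. They are positive on $\{|v|\le\sigma\}$, where $|\mathcal D\phi|\le CN^4\sigma^{-2}\phi$. Lemma 1(iii), with $\tau=\sigma$ and $\eta=Ce^{-N}$, replaces them by error laws satisfying (A2). After normalising $f_1$, we have two models in $\mathcal M(\sigma)$ whose observed laws are within $Ce^{-N/2}<1/(2n)$ of each other. $\square$

Consider frontiers that are real analytic on $[-2,2]^q$, and let $1<\alpha\le2$. If the marginal costs satisfy no quadratic equation, Theorem 1 reduces the effect of the errors to order $\sigma^{\alpha+1}$. If they satisfy one that is regular at $\nabla\varphi(0)$, Proposition 6 shows that order $\sigma^2$ cannot be improved near that frontier, apart from logarithms.

For an example, take a Cobb–Douglas technology with constant returns, output $y_1$, and inputs $x$ and $y_2$. In the original units its frontier is $\varphi=y_1^ay_2^{1-a}$, with $a>1$. Writing $t=y_1/y_2$, we have
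$$(\xi_1,\xi_2)=\nabla\varphi=\big(at^{a-1},\,(1-a)t^a\big).$$
For $a\ne2$, the monomials of degree at most two in $\xi_1,\xi_2$ are multiples of distinct powers of $t$. So (A3) holds with $r=2$, for an $L$ depending on $a$, although the Hessian is singular everywhere. For $a=2$, the case of equal input shares, we have $\xi_1^2+4\xi_2=0$ and Proposition 6 applies.

## 5 Conclusions

We have found the minimax accuracy for a cost frontier when every variable carries a bounded, centred error of unknown law, independent of the true values. The setting is a $\beta$-Hölder frontier and an $\alpha$-Hölder density that jumps there, with $\alpha\le\beta-1$. Under (A3), the frontier itself supplies the information on the errors that would otherwise have to come from a distributional assumption or from repeated measurements. The remaining ambiguity, of order $\sigma^{\alpha+1}$, cannot be removed by any amount of data.

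Several questions remain. The estimator uses $\alpha$, $\beta$ and $L$, and its last step searches an infinite family of models. It establishes the rates, but it is not a practical algorithm and has not been tried on data. Densities that vanish at the frontier, and errors whose law varies across firms, are not covered. Finally, for $\alpha>2$ we have shown that a regular quadratic relation among the marginal costs prevents the full rate. We do not know whether relations of degrees $3,\dots,\lceil\alpha\rceil$ do so too.
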